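# Augmented Lagrangian extrapolation with error almost linear in the noise for degenerate analytic problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the functions of a nonlinear program are evaluated with errors of size $\delta$, the iterates of a safeguarded Augmented Lagrangian method may stay at distance $\delta^{1/\nu}$ from a degenerate solution, with $\nu$ arbitrarily large. This happens with scaled and unscaled stopping criteria alike. We show that the loss can be avoided for problems that are real analytic on a box. The proposed algorithm knows $\delta$, keeps the safeguarded multipliers fixed, solves proximal subproblems by projected gradient steps, and extrapolates their solutions. For almost every proximal center, and for $\delta$ below a problem-dependent threshold, its output is within $\delta|\ln\delta|^{\kappa}$ of an AKKT point or of an infeasible stationary point of the infeasibility. The exponent $\kappa$ depends on the problem. The number of evaluations and the penalty parameters are at most $|\ln\delta|^{\kappa}$. No constraint qualification, Lagrange multiplier, second-order condition, or isolated solution is assumed. If the point is feasible and satisfies CPLD, a Lagrange multiplier is obtained with the same accuracy. We also prove that no deterministic algorithm achieves a problem-independent $\kappa$, and that the result fails for $C^\infty$ data.

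**Key words:** Nonlinear optimization, augmented Lagrangian methods, stopping criteria, inexact evaluations, degeneracy, attainable accuracy.

## 1 Introduction

This paper is about the problem

$$\text{Minimize } f(x) \ \text{ subject to } \ h(x)=0,\quad g(x)\le 0,\quad x\in X=[\ell,u], \tag{1}$$

where $\ell<u$ in $\mathbb R^n$. The functions $f$, $h$, and $g$ take values in $\mathbb R$, $\mathbb R^m$, and $\mathbb R^p$ and are real analytic in a neighborhood of the box $X$. We write $c=(h,g)$, and we call (1) convex if $h$ is affine and $f,g_1,\dots,g_p$ are convex on $X$.

Solvers such as the safeguarded Augmented Lagrangian method Algencan [1] accept a nearly feasible and nearly complementary primal-dual pair $(x,y)$ when

$$\Big\|P\Big(x-\frac1\sigma\big[\nabla f(x)+\nabla c(x)y\big]\Big)-x\Big\|_\infty\le\varepsilon, \tag{2}$$

where $P$ is the projection onto $X$. The unscaled criterion has $\sigma=1$ and the scaled one has $\sigma=\max\{1,\|y\|_\infty\}$.

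Birgin, Haeser, and Martínez [6] introduced the scaled criterion in the subproblems of Algencan. They proved that the multiplier estimates remain bounded along subsequences that converge to a feasible point satisfying the Constant Positive Linear Dependence condition (CPLD). In their experiments without acceleration, scaling reduced the runs that ended in repeated subproblem failures from 107 to 47. They also stated two reservations. If the estimates are unbounded, the scaled method may approach a point that violates the sequential optimality condition AKKT [2]. Scaling may also spoil multipliers that are needed accurately, for instance as prices.

Behind this trade-off lies a more basic question. If evaluations carry errors of size $\delta$, how accurately can a solution and its multipliers be computed? At degenerate points neither form of (2) does well. The constraint $x^{\nu}\le0$, with $\nu$ even, may be evaluated as $x^\nu-\delta\le 0$, and a method that solves the perturbed problem then retains only a fraction $1/\nu$ of the available digits.

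We prove that, on each fixed analytic problem, all but $O(\ln|\ln\delta|)$ of the digits can be retained as $\delta\to0$. The algorithm stops increasing the penalty parameter at a power of $|\ln \delta|$, where the subproblems are still only mildly ill-conditioned. It obtains the limit of their solutions from a polynomial fit. The point it approximates has the guarantee of the *unscaled* method in exact arithmetic: it is AKKT, or it is infeasible and stationary for the infeasibility. The algorithm also determines whether the multiplier estimates leading to that point are bounded, and if so it computes their limit to the same accuracy.

The algorithm needs $\delta$ and a proximal center outside a set of measure zero. Any center will do for convex problems. It needs no information on the degeneracy. The result is asymptotic, and we show that its threshold and exponent must depend on the problem.

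Existing analyses of constrained optimization methods with inexact data rely on regularity. Wright [24] assumes the Mangasarian-Fromovitz condition, strict complementarity, and second-order sufficiency, and Oztoprak, Byrd, and Nocedal [20] assume Jacobians of full rank. With exact data, the error bound condition is the weakest constraint qualification that bounds the multiplier estimates [3]. The penalty parameter can be kept bounded near a primal-dual solution that satisfies second-order sufficiency [12].

For equations, Kahan [14] observed that a multiple root need not be ill-conditioned if its multiplicity is preserved. Accurate methods exist for multiple roots of inexact polynomials [25], for isolated singular roots by deflation [16], and for nonisolated roots under a rank condition [26].

The closest precedents of our method are the endgames of Morgan, Sommese, and Wampler [18, 19], which recover the singular end of a homotopy path from its regular part; see [15] for a recent convergence analysis. Extrapolation of penalty paths goes back to Fiacco and McCormick [13]. Basu and Mohammad-Nezhad [4, 5] study the power reparametrizations that make central paths analytic. Fitting noisy analytic data by polynomials of logarithmic degree is analyzed in [7], and polynomial extrapolation to a vanishing step size is used in [21]. We combine these ideas with a way of staying on one path by inexact descent steps, and with a test that validates the unknown reparametrization. We know of no earlier almost linear error estimate that covers all analytic problems (1).

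Section 2 presents the algorithm and the points that it approximates. Section 3 proves the accuracy theorem. Section 4 contains lower bounds and two extensions, and Section 5 concludes.

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm and its induced matrix norm. The columns of $\nabla c(x)$ are the constraint gradients, $N_X(x)$ is the normal cone of $X$ at $x$, and $v_+$ is the componentwise positive part of $v$.

## 2 Augmented Lagrangian subproblems with extrapolation

Fix $\bar y=(\bar\lambda,\bar\mu)\in\mathbb R^m\times\mathbb R^p_+$ and a proximal center $a\in\mathbb R^n$, both independent of $\delta$. The vector $\bar y$ plays the role of the safeguarded multipliers and is never updated, so the scheme is a shifted penalty method. We write $t=1/\rho\in(0,1]$ for the reciprocal of the penalty parameter and define

$$v(x,t)=\big(h(x)+t\bar\lambda,\ (g(x)+t\bar\mu)_+\big).$$

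The Powell-Hestenes-Rockafellar Augmented Lagrangian is $f(x)+\|v(x,t)\|^2/(2t)$, and $v(x,t)/t$ is the usual first-order multiplier estimate. Multiplying by $t$ and adding a proximal term gives

$$\Psi_t(x)=tf(x)+\tfrac12\|v(x,t)\|^2+\tfrac{t^2}{2}\|x-a\|^2,$$

$$\nabla\Psi_t(x)=t\nabla f(x)+\nabla c(x)v(x,t)+t^2(x-a).$$

The subproblem is to minimize $\Psi_t$ on $X$. Its residual and its set of stationary points are

$$R(x,t)=x-P(x-\nabla\Psi_t(x)),\qquad Z(t)=\{x\in X\mid R(x,t)=0\}.$$

An *evaluation* at $x\in X$ returns $c(x)$, $\nabla f(x)$, and $\nabla c(x)$, each with an error of norm at most $\delta$. The errors are otherwise arbitrary and may change between calls. A tilde marks quantities computed from an evaluation.

There is a constant $C_0\ge1$ with the following properties for all $t,\delta\in(0,1]$. The maps $\Psi_t$, $\nabla\Psi_t$, and $v(\cdot,t)$ are $C_0$-Lipschitz on $X$, and $\|\widetilde{\nabla\Psi}_t(x)-\nabla\Psi_t(x)\|\le C_0\delta$. The algorithms do not use $C_0$.

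**Algorithm 2.1** (subproblem solver): The inputs are an integer $j\ge2$, $t\in(0,1]$, and $x\in X$.

**Step 1.** Make one evaluation at $x$ and compute
$$x^+=P\big(x-\tfrac1j\widetilde{\nabla\Psi}_t(x)+e\big),$$
where $e$ is an arbitrary rounding error with $\|e\|\le\delta$.

**Step 2.** If $\|x^+-x\|\le8\delta$, return $(x,\tilde v(x,t))$. Otherwise, set $x\leftarrow x^+$ and go to Step 1.

The test in Step 2 is itself a scaled criterion. It divides the gradient of the proximal Augmented Lagrangian by $j\rho$, which matches the factor by which that gradient magnifies the errors.

**Algorithm 2.2:** The inputs are $\delta\in(0,10^{-2})$ and $x^0\in X$. Set $D=\lceil|\ln\delta|\rceil$, $M=8D^3$, and $j\leftarrow2$.

**Step 1** (stage $j$). Let $\Delta=M^{-j^2}$, and let $S$ be the set of integer multiples of $\Delta$ in $[1/M,1/8]$.

**Step 2** (sweep). Visit all nodes of $S$, in decreasing order in the first sweep of the stage, and reversing the order at each later sweep. At node $s$, call Algorithm 2.1 with $t=s^j$, starting from the point most recently returned ($x^0$ if there is none). Denote the result by $w_s\in\mathbb R^{n+m+p}$. If a call has not returned after $M^{j^2}$ evaluations, go to Step 4.

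**Step 3** (fit). Compute the vector polynomial $Q$ of degree at most $D$ that minimizes $\sum_{s\in S}\|Q(s)-w_s\|^2$. If
$$\max_{s\in S}\|Q(s)-w_s\|\le\delta M^{j^2}, \tag{3}$$
go to Step 5. Otherwise, if fewer than $j$ sweeps have been made in this stage, go to Step 2.

**Step 4.** Set $j\leftarrow j+1$ and go to Step 1.

**Step 5.** Write $Q(s)=\sum_i(\xi_i,\zeta_i)s^i$ with $\xi_i\in\mathbb R^n$ and $\zeta_i\in\mathbb R^{m+p}$. Let $i$ be the first index in $\{0,\dots,j-1\}$ with $\|\zeta_i\|>\sqrt\delta$, or $i=j$ if there is none. Return
$$\hat x=P(\xi_0),\qquad \hat y=\zeta_i,\qquad \hat\theta=i/j.$$

Apart from the evaluation errors and the vectors $e$, arithmetic is taken to be exact.

To describe the stationary points of the subproblems, we use the globally subanalytic sets and maps, called *definable* below. They include the semialgebraic ones and the restrictions to $X$ of functions analytic near $X$. The following facts are standard [8, 9].

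- A set described by a first-order formula in definable sets is definable. Definable sets are Borel, and definable subsets of $\mathbb R$ are finite unions of points and intervals.
- If a definable subset of $(0,1)\times\mathbb R^n$ has finite fibers over all small $t>0$, then over some interval $(0,t_0]$ it is a finite disjoint union of graphs of continuous definable maps.
- For small $t>0$, a definable function of $t$ is the sum of a convergent series $\sum_{i\ge i_0}\gamma_it^{i/q}$, with integers $i_0$ and $q\ge1$. In particular, its sign is eventually constant. If it is positive, it eventually lies between $t^N$ and $t^{-N}$ for some $N$.

The next lemma combines these facts with the classical device of a generic linear perturbation [22].

**Lemma 2.1** *For almost every $a\in\mathbb R^n$, and for every $a$ if (1) is convex, there are $t_0\in(0,1/2)$, positive integers $B,N,q$, and maps $x_1,\dots,x_B$, called branches, such that the following hold for $t\in(0,t_0]$.*

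*(a) $Z(t)=\{x_1(t),\dots,x_B(t)\}$, and $\|x_b(t)-x_{b'}(t)\|\ge t^N$ for $b\ne b'$.*

*(b) $\operatorname{dist}(x,Z(t))\le t^{-N}\|R(x,t)\|$ for all $x\in X$.*

*(c) With $V_b(t)=\Psi_t(x_b(t))$, the sign of $V_b(t)-V_{b'}(t)$ does not depend on $t$.*

*(d) With $v_b(t)=v(x_b(t),t)$, one has*
$$(x_b(t),v_b(t))=\sum_{i\ge0}w_{b,i}\,t^{i/q},\qquad \sum_{i\ge0}\|w_{b,i}\|(2t_0)^{i/q}<\infty .$$

*Proof:* The set $Z(t)$ is nonempty because it contains the minimizers of $\Psi_t$. Call $(t,a)$ *regular* if $Z(t)$ is finite and there is $K$ such that $\operatorname{dist}(x,Z(t))\le K\|R(x,t)\|$ on $X$. Since $Z(t)$ is compact, finiteness means that all its points are isolated. Regularity is therefore a definable condition.

Fix $t$ and consider
$$F(z)=\nabla\Psi_t(Pz)+t^2a+z-Pz,\qquad z\in\mathbb R^n.$$
This map is Lipschitz and does not depend on $a$, and $F(z)-z$ is bounded. Moreover, $Z(t)=P(F^{-1}(t^2a))$.

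By Rademacher's theorem and the area formula [11], the points at which $F$ is nondifferentiable or has a singular Jacobian have an image of measure zero. Hence, for almost every $a$, the map $F$ has an invertible Jacobian at every $z^*\in F^{-1}(t^2a)$. Near such a point, $\|F(z)-t^2a\|$ is at least a positive multiple of $\|z-z^*\|$. By compactness, $F^{-1}(t^2a)$ is finite, and on each bounded set there is $K'$ with
$$\operatorname{dist}(z,F^{-1}(t^2a))\le K'\|F(z)-t^2a\|.$$

Given $x\in X$, take $z=x-\nabla\Psi_t(x)$. Then $Pz=x-R(x,t)$ and $\|F(z)-t^2a\|\le(1+C_0)\|R(x,t)\|$. Consequently,
$$\operatorname{dist}(x,Z(t))\le\big(1+K'(1+C_0)\big)\|R(x,t)\|.$$
Thus, for each $t$, the pair $(t,a)$ is regular for almost every $a$. By Fubini's theorem, for almost every $a$ the irregular values of $t$ form a null set. This set is definable, so it is finite.

If (1) is convex, then $\Psi_t$ is strongly convex with modulus $t^2$, and $Z(t)$ is a single point $z$. Write $R=R(x,t)$. The projection inequality and the stationarity of $z$ give
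$$\langle\nabla\Psi_t(x)-\nabla\Psi_t(z)-R,\ x-z-R\rangle\le0 .$$
It follows that $t^2\|x-z\|\le(1+C_0)\|R\|$, so every pair is regular.

Finally, fix an $a$ for which all small $t$ are regular. The second fact above provides the branches. Apply the third fact to the infimum of the admissible constants $K$, to the distances between branches, to the differences $V_b-V_{b'}$, and to the bounded maps $(x_b,v_b)$. After reducing $t_0$, this gives (a)–(d). □

From now on, $a$ is such that the conclusions of Lemma 2.1 hold.

**Definition 2.1** *The endpoint of branch $b$ is the triple $(x^*,y^*,\theta^*)$, where $\theta^*$ is the minimum of $1$ and the leading exponent of $v_b(t)$ (with $\theta^*=1$ if $v_b\equiv0$), and*
$$x^*=\lim_{t\to0^+}x_b(t),\qquad y^*=\lim_{t\to0^+}t^{-\theta^*}v_b(t).$$

Recall that a feasible point $x^*$ is AKKT if it is the limit of points of $X$ that satisfy the unscaled criterion (2) with tolerances tending to zero. The multipliers of the inequalities must be nonnegative and must vanish for those inactive at $x^*$.

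**Lemma 2.2** *Every endpoint satisfies the following.*

*(a) If $\theta^*=0$, then $x^*$ is infeasible and is stationary for $\|h\|^2+\|g_+\|^2$ on $X$.*

*(b) If $0<\theta^*<1$, then $x^*$ is a feasible AKKT point at which CPLD fails. The multiplier estimates along the branch are $\rho^{1-\theta^*}(y^*+o(1))$, with $y^*\neq0$.*

*(c) If $\theta^*=1$, then $x^*$ is a KKT point with Lagrange multiplier $y^*$.*

*(d) If (1) is convex and feasible, then $x^*$ is a global minimizer.*

*Proof:* Divide the inclusion $-\nabla\Psi_t(x_b(t))\in N_X(x_b(t))$ by $t^{\theta^*}$ and let $t\to0$. This gives
$$-\nabla c(x^*)y^*\in N_X(x^*)\ \text{ if }\theta^*<1,\qquad -\nabla f(x^*)-\nabla c(x^*)y^*\in N_X(x^*)\ \text{ if }\theta^*=1 .$$
Since $v_b(t)\to(h(x^*),g(x^*)_+)$, the point $x^*$ is infeasible exactly when $\theta^*=0$. This proves (a).

The inequality components of $v_b(t)$ are nonnegative, and those with $g_i(x^*)<0$ vanish for small $t$. This proves (c). Dividing the inclusion by $t$ shows that $(x_b(t),v_b(t)/t)$ satisfies the unscaled criterion with tolerance $t\|x_b(t)-a\|$. So a feasible $x^*$ is AKKT.

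Suppose that $0<\theta^*<1$. Run Algencan, as stated in [6], with constant safeguarded multipliers $\bar y$, a large $\rho_1$, and iterates $x_b(1/\rho_k)$. Its progress measure is $\|v_b(t)-t\bar y\|_\infty$ at $t=1/\rho_k$. This measure is positive, and it repeats whenever the penalty parameter is kept. Hence the parameter increases at least every second iteration, and the subproblem tolerances tend to zero. The multiplier estimates of this run are unbounded. By [6, Theorem 2.1], quoted in Section 1, CPLD fails at $x^*$. This proves (b).

In case (d), $x_b(t)$ minimizes $\Psi_t$. For every feasible $z$ we have $\|v(z,t)\|\le t\|\bar y\|$, so
$$tf(x_b(t))+\tfrac12\|v_b(t)\|^2\le\Psi_t(z)\le tf(z)+O(t^2).$$
Thus $v_b(t)\to0$ and $f(x^*)\le f(z)$. □

## 3 Accuracy of the extrapolated point

We show first that any fit accepted at a given stage is accurate when $\delta$ is small. We then show that a fit is accepted no later than a stage that does not depend on $\delta$.

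In this section, $C$ denotes positive constants that may depend on the problem, on $a$ and $\bar y$, on the stage $j$, and on fixed orders of differentiation. They do not depend on $\delta$, $x^0$, or the errors. The same convention applies to the thresholds implicit in "for small $\delta$". We repeatedly use that $\delta M^k\to0$ for every fixed $k$.

Fix $j\ge2$, and define
$$\beta=\min\{1/8,\ t_0^{1/j}/4\},\qquad S'=S\cap[0,\beta],\qquad \varphi_b(s)=(x_b(s^j),v_b(s^j)).$$
Termwise differentiation in Lemma 2.1(d) gives, for each fixed $k$,
$$\|\varphi_b^{(k)}(s)\|\le Cs^{-k},\qquad 0<s\le\beta. \tag{4}$$
If only integer powers of $s$ occur in $\varphi_b$, let $T_b$ be its Taylor polynomial of degree $D$. Since $(4\beta)^j\le t_0$,
$$\|\varphi_b(s)-T_b(s)\|\le C4^{-D}\le C\delta,\qquad 0\le s\le\beta. \tag{5}$$

For a box, one checks componentwise that $\|R(x,t)\|\le j\|P(x-\nabla\Psi_t(x)/j)-x\|$. So every trial step $d=x^+-x$ of Algorithm 2.1 satisfies $\|R(x,t)\|\le j\|d\|+(j+C_0)\delta$. For $t=s^j$ with $s\in S'$, we have $t\ge M^{-j}$, and Lemma 2.1(b) yields
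$$\operatorname{dist}(x,Z(t))\le CM^{jN}\max\{\|d\|,\delta\}. \tag{6}$$
In particular, each result returned at a node $s\in S'$ has a branch index $b(s)$ with
$$\|w_s-\varphi_{b(s)}(s)\|\le C\delta M^{jN}. \tag{7}$$
For small $\delta$ this index is unique, because distinct branches are at least $M^{-jN}$ apart at these nodes.

The following estimate is of the type introduced by Ehlich and Zeller [10]. It explains why the gap between $0$ and the first node is harmless.

**Lemma 3.1** *Let $1/(2D)\le\alpha\le1/8$. Every vector polynomial $U$ of degree at most $D$ satisfies, for all $k\ge0$,*
$$\max_{[0,\alpha]}\|U^{(k)}\|\le2\,(2D^2/\alpha)^k\max_{S\cap[0,\alpha]}\|U\|.$$

*Proof:* Let $A=\max_{[0,\alpha]}\|U\|$. Markov's inequality, applied to the scalar products of $U$ with unit vectors, gives $\|U'\|\le2D^2A/\alpha$ on $[0,\alpha]$. Every point of this interval is within $1/M$ of $S\cap[0,\alpha]$, and $2D^2/(\alpha M)\le1/2$. Hence $A\le\max_{S\cap[0,\alpha]}\|U\|+A/2$. This is the case $k=0$. Repeated use of Markov's inequality gives the others. □

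**Lemma 3.2** *Fix $j\ge2$. For small $\delta$, if $Q$ satisfies (3) at stage $j$, then there is a branch $b$ such that $\varphi_b$ is a power series in $s$ whose coefficients of orders $0,\dots,j$ differ from those of $Q$ by at most $C\delta M^{j^2+jN+j}$.*

*Proof:* By (3) and (7),
$$\|Q(s)-\varphi_{b(s)}(s)\|\le\eta:=C\delta M^{j^2+jN},\qquad s\in S'. \tag{8}$$
The vectors $w_s$ are bounded, so $Q$ is bounded on $S$ independently of small $\delta$. By Lemma 3.1, for each fixed $k$,
$$\|Q^{(k)}\|\le CD^{2k}\le CM^{2k/3}\quad\text{on }[0,1/8]. \tag{9}$$
We will use the fact that the $k$-th forward difference of a smooth scalar function, with spacing $\tau$, equals $\tau^k$ times its $k$-th derivative at an intermediate point.

*All nodes of $S'$ have the same branch index.* Let $k=jN$. The $k$ largest nodes of $S'$ are within $k\Delta$ of $\beta$, and by (9) the variation of $Q$ over them tends to zero. The vectors $\varphi_b(\beta)$ are distinct. By (8), these nodes therefore share an index $b$ when $\delta$ is small.

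Proceed downward by induction. Suppose that $s\in S'$ and that the nodes $s+\Delta,\dots,s+k\Delta\in S'$ have index $b$. By (4) and (9), the $k$-th forward difference of $Q-\varphi_b$ at $s$, with spacing $\Delta$, has norm at most $C(M\Delta)^k\le CM^{-3k}$. Together with (8), this gives
$$\|\varphi_{b(s)}(s)-\varphi_b(s)\|\le\eta+\|Q(s)-\varphi_b(s)\|\le CM^{-3jN}+2^k\eta<M^{-jN}$$
for small $\delta$. Thus $b(s)=b$. Errors do not accumulate in the induction, since (8) applies anew at every node.

*Only integer powers occur in $\varphi_b$.* Otherwise, let $\alpha>0$ be the smallest noninteger exponent with a nonzero coefficient, and fix an integer $k>3\alpha$. Differentiating $k$ times annihilates the terms of exponent below $\alpha$. Hence $s^{k-\alpha}\varphi_b^{(k)}(s)$ has a nonzero limit as $s\to0^+$.

Take $k$-th differences on the nodes $1/M,2/M,\dots,(k+1)/M$, which belong to $S'$ for small $\delta$. The difference of $\varphi_b$ has norm at least $M^{-\alpha}/C$. By (9), that of $Q$ has norm at most $CM^{-k/3}$. Then (8) implies
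$$M^{-\alpha}/C\le CM^{-k/3}+2^k\eta,$$
which is false for small $\delta$. As there are finitely many branches, one threshold serves for all of them.

*The coefficients are accurate.* The polynomial $Q-T_b$ has degree at most $D$. By (5) and (8), its norm is at most $C\eta$ on $S'$. Lemma 3.1 on $[0,\beta]$ bounds its coefficient of order $i\le j$ by $C\eta D^{2i}\le C\eta M^j$. For small $\delta$ we have $D\ge j$, so these coefficients of $T_b$ are those of $\varphi_b$. □

The subproblems may have many stationary points, including saddle points, and Algorithm 2.1 may pass from one branch to another. The next proof shows that this can happen only a bounded number of times, which is the reason for repeating the sweeps.

**Lemma 3.3** *Let $j$ be a multiple of $q$ with $j\ge\max\{C_0,\ B,\ 4N+1\}$ and $2^{-j}\le t_0$. For small $\delta$, if Algorithm 2.2 reaches stage $j$, then it stops in that stage.*

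*Proof:* Here $\beta=1/8$ and $S'=S$. Every $\varphi_b$ is a power series in $s$ and is Lipschitz on $[0,1/8]$. Put $\gamma=M^{-jN}$.

*Every step decreases $\Psi_t$.* Since $j\ge C_0$, we can write $x^+=P(x-\nabla\Psi_t(x)/j+e')$ with $\|e'\|\le2\delta$. The projection inequality reads
$$\langle\nabla\Psi_t(x)+j(d-e'),\ x^+-z\rangle\le0\qquad\text{for all }z\in X. \tag{10}$$
A step is taken only if $\|d\|>8\delta$, and then $\|e'\|\le\|d\|/4$. Setting $z=x$ gives $\langle\nabla\Psi_t(x),d\rangle\le-\frac{3j}{4}\|d\|^2$. The gradient is $j$-Lipschitz, so
$$\Psi_t(x^+)\le\Psi_t(x)-\tfrac j4\|d\|^2. \tag{11}$$

*No call is interrupted.* We use an error bound argument in the manner of [17]. For a step that is taken, let $z\in Z(t)$ be nearest to $x$. By (6), $\|x^+-z\|\le C\|d\|/\gamma$. The stationarity of $z$ gives
$$\Psi_t(x^+)-\Psi_t(z)\ge-\tfrac{C_0}{2}\|x^+-z\|^2 .$$
On the other hand, by (10),
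$$\begin{aligned}\Psi_t(x^+)-\Psi_t(z)&\le\langle\nabla\Psi_t(x^+),x^+-z\rangle+\tfrac{C_0}2\|x^+-z\|^2\\&\le(C_0+2j)\|d\|\,\|x^+-z\|+\tfrac{C_0}2\|x^+-z\|^2 .\end{aligned}$$
So $\Psi_t(x^+)$ is within $C\|d\|^2/\gamma^2$ of one of the $B$ numbers $V_b(t)$.

Consider the steps of one call with $\tau<\|d\|\le2\tau$. The values of $\Psi_t$ at their ends lie in $B$ intervals of length $C\tau^2/\gamma^2$. By (11), these values are at least $j\tau^2/4$ apart. There are thus at most $C/\gamma^2$ such steps. All step lengths lie between $8\delta$ and the diameter of $X$, a range covered by $CD$ dyadic intervals. The call therefore uses at most $CDM^{2jN}$ evaluations, which is less than $M^{j^2}$ for small $\delta$.

*Every change of branch goes to a lower branch.* Suppose that one call returns index $b$ and that the next call, with parameter $t$, returns $b'\ne b$. Their nodes are equal or adjacent. By (7), the second call starts within $C\Delta<\gamma/2$ of $x_b(t)$ and ends within $C\delta/\gamma$ of $x_{b'}(t)$.

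Some step of that call therefore goes from a point $x$ with $\|x-x_b(t)\|\le\gamma/2$ to a point outside this ball. By Lemma 2.1(a), $x_b(t)$ is a nearest point of $Z(t)$ to $x$. So (6) gives
$$\gamma/2<\|x-x_b(t)\|+\|d\|\le C\|d\|/\gamma .$$
By (11), this step decreases $\Psi_t$ by at least $\gamma^4/C$, and no other step increases it. Hence
$$V_{b'}(t)\le V_b(t)+C\Delta+C\delta/\gamma-\gamma^4/C<V_b(t)$$
for small $\delta$, because $j^2>4jN$.

*Some fit is accepted.* By Lemma 2.1(c), the order of the values $V_b(t)$ is the same at all nodes. The index can therefore change at most $B-1$ times during the stage. Unless the algorithm stops earlier, one of its $j\ge B$ sweeps has a constant index $b$.

In that sweep, (5) and (7) give $\|T_b(s)-w_s\|\le C\delta M^{jN}$ on $S$. Since $Q$ minimizes the sum of squares and $|S|\le M^{j^2}$,
$$\max_{s\in S}\|Q(s)-w_s\|\le C\delta M^{jN+j^2/2}\le\delta M^{j^2}$$
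for small $\delta$. Thus (3) holds. □

**Theorem 3.1** *Let $f$, $h$, and $g$ be real analytic in a neighborhood of $X$, and fix $\bar y$. For almost every $a\in\mathbb R^n$, and for every $a$ if (1) is convex, there are $\kappa>0$ and $\delta_0>0$, depending on the problem, $a$, and $\bar y$, with the following property. For every $\delta\in(0,\delta_0)$, every $x^0\in X$, and all errors bounded by $\delta$:*

*(a) Algorithm 2.2 stops after at most $|\ln\delta|^\kappa$ evaluations, and all its penalty parameters are at most $|\ln\delta|^\kappa$.*

*(b) One of the finitely many endpoints $(x^*,y^*,\theta^*)$ satisfies*
$$\hat\theta=\theta^*\qquad\text{and}\qquad\|\hat x-x^*\|+\|\hat y-y^*\|\le\delta\,|\ln\delta|^{\kappa}.$$

*In particular, $x^*$ is an infeasible stationary point of the infeasibility if $\hat\theta=0$, and it is a feasible AKKT point otherwise. If $\hat\theta=1$, then $(x^*,y^*)$ is a KKT pair, and this is the case whenever $x^*$ is feasible and satisfies CPLD. If (1) is convex and feasible, then $x^*$ is a global minimizer.*

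*Proof:* Fix $j^*$ as in Lemma 3.3. Take $\delta$ so small that this lemma applies to $j^*$ and Lemma 3.2 applies to $2,\dots,j^*$. Then the algorithm stops at some stage $j\le j^*$. Its penalty parameters are at most $M^{j^*}$, and it uses at most $\sum_{k=2}^{j^*}kM^{2k^2}$ evaluations. Since $M=O(|\ln\delta|^3)$, this proves (a).

Let $b$ be the branch given by Lemma 3.2. Up to order $j$, the coefficients of $Q$ and $\varphi_b$ differ by at most $\delta$ times a fixed power of $|\ln\delta|$, which is $o(\sqrt\delta)$. Only finitely many stages, branches, and coefficients are involved. So, for small $\delta$ and $i<j$, we have $\|\zeta_i\|>\sqrt\delta$ exactly when the coefficient of $s^i$ in $v_b(s^j)$ is nonzero.

Step 5 therefore selects $i=j\theta^*$, and the corresponding coefficient of $v_b(s^j)$ is $y^*$. The constant term of $x_b(s^j)$ is $x^*\in X$, and $P$ is nonexpansive. This proves (b), after increasing $\kappa$. The remaining statements follow from Lemma 2.2. □

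The theorem addresses both reservations of [6] for analytic problems and small $\delta$. The algorithm does not approach feasible points that violate AKKT, such as the origin in their example of minimizing $x$ subject to $x^3\le0$. Under CPLD, it delivers a multiplier with almost the accuracy of the data, even if the set of multipliers is unbounded.

The theorem also applies to exact evaluations. Taking $\delta=\varepsilon^2$ for small $\varepsilon$, the algorithm comes within *distance* $\varepsilon$ of $x^*$ with a number of gradient steps, and with penalty parameters, bounded by a power of $|\ln\varepsilon|$. This holds even if no Lagrange multiplier exists.

## 4 Discussion

### 4.1 What the stopping criteria alone can achieve

Let $\nu\ge2$ be even, and consider

$$\text{Minimize } x\ \text{ subject to }\ x^\nu\le0,\quad -1\le x\le1 . \tag{12}$$

The solution is $0$. Suppose that evaluations return $x^\nu-\delta$ and exact derivatives, and that the safeguarded multipliers lie in $[0,\mu_{\max}]$ with $\mu_{\max}\ge1$.

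If $|x|\le\delta^{1/\nu}$, then the estimate $y=(\bar\mu+\rho(x^\nu-\delta))_+$ is at most $\mu_{\max}$, whatever the value of $\rho$. For small $\delta$ we then have $1+y\nu x^{\nu-1}\ge1/2$, and the left side of (2) is at least $1/(2\mu_{\max})$ for both choices of $\sigma$. Thus every iterate of Algencan accepted with a smaller tolerance is farther than $\delta^{1/\nu}$ from the solution. From the same evaluations, Algorithm 2.2 obtains an error of at most $\delta|\ln\delta|^\kappa$ for small $\delta$.

Multipliers can be as sensitive under the strongest constraint qualification. The problem of minimizing $x_1^\nu+x_1x_2$ subject to $x_2=0$ on $[-1,1]^2$ has the unique multiplier $0$. An error of $-\delta$ in $\partial f/\partial x_1$ moves the multiplier to $-(\delta/\nu)^{1/(\nu-1)}$.

Example (12) also shows why $\delta_0$ must depend on the problem. The evaluations above are exact for the constraint $x^\nu-\delta\le0$, for which the solution is $-\delta^{1/\nu}$. Any output misses one of the two solutions by at least $\delta^{1/\nu}/2$. This agrees with Theorem 3.1, in which the problem is fixed while $\delta$ tends to zero.

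### 4.2 The logarithmic factor and analyticity are both needed

The next theorem allows derivatives of any fixed order and places no limit on the number of evaluations.

**Theorem 4.1** *Fix integers $r\ge0$ and $\kappa\ge1$, and an even $\nu\ge r+\kappa+3$. Consider the problems*
$$\text{Minimize } x\ \text{ subject to }\ \psi(x)^\nu\le0,\quad -1\le x\le1. \tag{13}$$
*Take any deterministic algorithm that receives $\delta$, evaluates the constraint and its first $r$ derivatives at points of $[-1,1]$ with errors at most $\delta$, and returns a number $\hat x$.*

*(a) There is an analytic $\psi$ for which (13) is convex and has a unique feasible point $x^*$, and for which there are arbitrarily small $\delta$ and admissible errors with $|\hat x-x^*|>\delta|\ln\delta|^\kappa$.*

*(b) If $\psi$ is only required to be $C^\infty$, the same holds with $|\hat x-x^*|>\delta\exp(\sqrt{|\ln\delta|})$.*

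*Proof:* In case (a), let $\mathcal F$ be the Banach space of bounded holomorphic functions on the disc $|z|<2$ that are real on the real axis. In case (b), let $\mathcal F$ be the Fréchet space $C^\infty[-1,1]$. Let $E(\delta)$ be the claimed lower bound, and write $\|\cdot\|_{C^k}$ for the largest supremum norm on $[-1,1]$ of the derivatives of orders $0,\dots,k$.

The set $\mathcal B=\{\psi\in\mathcal F\mid\|\psi-\mathrm{id}\|_{C^2}<1/10\}$ is open. Each $\psi\in\mathcal B$ has a unique zero $z(\psi)$ in $[-1,1]$, which depends continuously on $\psi$. The function $\psi^\nu$ is convex, because $(\nu-1)(\psi')^2+\psi\psi''>0$.

We first construct nearly indistinguishable pairs. Fix $\psi\in\mathcal B$ and put $z_0=z(\psi)$. For small $\tau>0$, let
$$\psi_\tau(x)=\psi(x)+\tau\left(\frac{\sin\omega(x-z_0)}{\omega(x-z_0)}\right)^{\nu-1},\qquad\delta=\tau\,\omega^{r+2-\nu},$$
where $\omega=|\ln\tau|/(6\nu)$ in case (a) and $\omega=\exp(\sqrt{|\ln\tau|})$ in case (b).

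In case (a), the perturbation has modulus at most $\tau e^{3\nu\omega}=\sqrt\tau$ on the disc. In case (b), its $k$-th derivative is $O(\tau\omega^k)=o(1)$ for every $k$. In both cases $\psi_\tau\to\psi$ in $\mathcal F$, so $\psi_\tau\in\mathcal B$ for small $\tau$.

Write $\psi(x)=(x-z_0)\chi(x)$, with $\chi$ smooth. The binomial formula gives, in the $C^r$ norm,
$$\psi_\tau^\nu-\psi^\nu=\nu\,\tau\,\omega^{1-\nu}\chi^{\nu-1}\sin^{\nu-1}\!\big(\omega(x-z_0)\big)+O(\tau^2\omega^r).$$
Therefore
$$\|\psi_\tau^\nu-\psi^\nu\|_{C^r}=O(\tau\omega^{r+1-\nu})=o(\delta). \tag{14}$$

Since $\psi_\tau(z_0)=\tau$ and $|\psi_\tau'|<2$, we have $|z(\psi_\tau)-z_0|>\tau/2$. In case (a), $|\ln\delta|=O(\omega)$, so $E(\delta)=O(\tau\omega^{r+2+\kappa-\nu})=o(\tau)$. In case (b), $|\ln\delta|\le2|\ln\tau|$ for small $\tau$, so $E(\delta)\le\tau\omega^{r+2+\sqrt2-\nu}=o(\tau)$. Thus, for small $\tau$,
$$|z(\psi_\tau)-z(\psi)|>2E(\delta). \tag{15}$$

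Let $\hat x(\phi,\delta)$ be the output of the algorithm when it receives $\delta$ and exact evaluations of $\phi^\nu$. Let $\mathcal U_i$ be the set of $\psi\in\mathcal B$ for which some $\delta\in(0,1/i)$ and $\phi\in\mathcal B$ satisfy
$$\|\psi^\nu-\phi^\nu\|_{C^r}<\delta\qquad\text{and}\qquad|\hat x(\phi,\delta)-z(\psi)|>E(\delta).$$
For fixed $\delta$ and $\phi$ these conditions are open in $\psi$, so $\mathcal U_i$ is open. Taking $\phi=\psi$ in (14) and (15) shows that $\psi$ or $\psi_\tau$ belongs to $\mathcal U_i$ for every small $\tau$. So $\mathcal U_i$ is dense in $\mathcal B$.

By Baire's theorem, some $\psi$ belongs to every $\mathcal U_i$. The exact evaluations of each corresponding $\phi^\nu$ are admissible evaluations of $\psi^\nu$, which proves the claim. □

### 4.3 Function values only, and conic constraints

Derivatives are not essential in Theorem 3.1. Suppose that only values of $f$ and $c$ are available, with errors at most $\delta$. Interpolate them at $D^2+1$ Chebyshev points on each coordinate segment of $X$ through $x$, and differentiate the interpolants. By analyticity, the truncation error decays geometrically in $D^2$, uniformly in $x$. By Markov's inequality and the logarithmic growth of the Lebesgue constant, the evaluation errors are magnified by $O(D^4\ln D)$. For small $\delta$, this simulates an evaluation with error at most $\delta D^5$, and the theorem follows with a larger $\kappa$.

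The argument also covers a constraint $c(x)\in\mathcal K$, where $\mathcal K$ is a closed convex semialgebraic cone. One defines $v(x,t)$ as the projection of $c(x)+t\bar y$ onto the polar cone. Then $v$ is definable and Lipschitz, and the formula for $\nabla\Psi_t$ is unchanged. These are the only properties of $v$ used in the generic part of Lemma 2.1 and in the estimates of Section 3.

If $f$ is convex and $c$ is affine, the convex part of Lemma 2.1 and Lemma 2.2(d) also hold with the same proofs. Hence every feasible semidefinite program with bounds on its variables is solved with error at most $\delta|\ln\delta|^\kappa$ for small $\delta$, without Slater's condition or strict complementarity. For comparison, the error bound for a linear matrix inequality of singularity degree $d$ guarantees only a distance of order $\delta^{2^{-d}}$ from a residual $\delta$ [23].

## 5 Conclusions

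With inexact evaluations, both the scaled and the unscaled Augmented Lagrangian iterates may retain only a small fraction of the available digits at a degenerate solution. For a fixed analytic problem, a generic proximal center, and small enough errors, this loss is avoidable. The solutions of subproblems with polylogarithmic penalty parameters determine their limit, and its multiplier when the estimates are bounded, with error at most $\delta|\ln\delta|^\kappa$. No deterministic algorithm makes $\kappa$ independent of the problem or extends the bound to all $C^\infty$ problems.

The guarantee is asymptotic, and the algorithm does not certify that $\delta$ is below the threshold $\delta_0$. The grids and tolerances were chosen to keep the proofs short, so the resulting exponents are large, and we make no claim about performance in double precision. Finding the best exponent for a given problem, and an implementation that approaches it, remain open.
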